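# Massart's Inequality and Worst-Case Tails for Empirical DF's of U-Statistic Structure

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $H_n$ be the empirical df of the values of a kernel of degree $m$ on an i.i.d. sample of size $n$, and let $H_F$ be its mean. We examine how far the bound of Helmers, Janssen and Serfling (1988) for $P\{\|H_n-H_F\|_\infty>d\}$ can be improved. The natural candidate, Massart's bound $2\exp\{-2[n/m]d^2\}$, is false: over all $m$ and all $m\le n<2m$, the best constant is $e^{2/e}=2.087\ldots$ The bound becomes true, even with $n/m$ in place of $[n/m]$, once $n/m$ exceeds an absolute constant. For fixed $m\ge2$, with $nd^2/m\to\infty$ and $nd^2/m\le n^{1/30}$, the largest possible value of the probability is asymptotic to $(2/p)^{1/2}\exp\{-p^{1-2m}nd^2/m\}$, where $p=1-1/(2m)$. For $m\ge3$ this last result uses a recent theorem of Lebedev on hypergraphs.

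## 1. Introduction

Take an i.i.d. sample $X_1,\dots,X_n$ from a df $F$ and a measurable kernel $h:\mathbb R^m\to\mathbb R$, $m\le n$, not necessarily symmetric. Write $H_F$ for the df of $h(X_1,\dots,X_m)$, and $H_n$ for the empirical df of all values $h(X_{i_1},\dots,X_{i_m})$ with distinct indices. Throughout, $N=n/m$, $k=[N]$, and $\|\cdot\|$ is the supremum norm. Helmers, Janssen and Serfling (1988) proved that

$$(1.1)\qquad P\{\|H_n-H_F\|>d\}\le(1+4C_1k^{1/2}d)\exp\{-2kd^2\},\qquad d>0,$$

with an absolute constant $C_1$. They observed that for $m=1$ this is weaker than the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), whose prefactor is constant. Massart (1990) later showed that the best constant for $m=1$ is 2.

Weak convergence of $n^{1/2}(H_n-H_F)$ is treated by Silverman (1983). Exponential bounds for general U-processes were given by Arcones and Giné (1993) and Arcones (1995). Minsker and Yao (2026) bound deviations above a multiple of the expected supremum, with the sharp variance term, when $m^2/n$ is small. For a single U-statistic, Wang et al. (2017) replaced $k$ by $N$ in Hoeffding's inequality; see also Ai et al. (2026). These results do not identify the best constants in (1.1).

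In Sect. 2 we decide whether Massart's inequality extends to $H_n$. It does not, and we find the exact worst-case tail for $k=1$. On the other hand, there is an absolute $N_0$ such that

$$(1.2)\qquad P\{\|H_n-H_F\|>d\}\le2\exp\{-2nd^2/m\},\qquad d>0,\quad n/m\ge N_0,$$

for all $m$, $h$ and $F$.

In Sects. 3 and 4 we fix $m\ge2$ and determine the worst-case tail up to a factor $1+o(1)$, in the range $Nd^2\to\infty$, $Nd^2\le n^{1/30}$. The maximum kernel is asymptotically extremal. The exponent comes from a variance bound due to Ahlswede and Katona (1978) for $m=2$ and to Lebedev (2026) for $m\ge3$. The new point is the exact cost of the supremum over $y$. To find it, we show that a kernel of nearly maximal variance cannot produce a process appreciably rougher than that of the maximum kernel. A multi-sample extension of (1.2), for kernels of degree at least two in each sample, is given at the end.

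## 2. Massart's Constant

We first standardize the problem. A *chain* is a family of symmetric kernels $f_t$, $0\le t\le1$, such that $t\mapsto f_t(x_1,\dots,x_m)$ is a df on $[0,1]$ and $Ef_t(X_1,\dots,X_m)=t$. Let $K_n(t)$ be the U-statistic with kernel $f_t$, and put $\Delta_n(t)=K_n(t)-t$.

Every pair $(h,F)$ gives a chain. Permute the arguments at random, let $y$ be the resulting value of $h$, draw a uniform point of $[H_F(y-),H_F(y)]$, and let $f_t$ be the probability that this point is at most $t$. Then $H_n=K_n\circ H_F$ a.s., so that

$$(2.1)\qquad\|H_n-H_F\|\le\|\Delta_n\|\quad\text{a.s.},$$

with equality if $H_F$ is continuous.

We use the blocking argument of Hoeffding (1963) in two forms. Choose $k$ disjoint blocks of size $m$ at random, and draw one point from the df $t\mapsto f_t$ of each block. These points are i.i.d. uniform, and their empirical df $\Gamma_k$ has conditional mean $K_n$ given the sample. Hence, with $I(t)=t$,

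$$(2.2)\qquad E\chi(|\Delta_n|)\le E\chi(|\Gamma_k-I|)$$

for nondecreasing convex $\chi$ and each seminorm $|\cdot|$ used below. Likewise, for a U-statistic $U_n$ of degree $m$ and $m\le l\le n$:

(2.3) *The moment-generating function of $U_n$ is at most that of the mean of $[n/l]$ independent copies of $U_l$.*

A known device (see Panchenko (2003)) already makes the prefactor in (1.1) constant.

**Lemma 2.1.** *For all $n\ge m$ and $d>0$, $P\{\|H_n-H_F\|>d\}\le2e\exp\{-2kd^2\}$.*

*Proof.* We may assume $a=d^2-1/(2k)\ge0$. By Markov's inequality, (2.2) and Massart's inequality, the probability is at most
$$2kE(\|\Delta_n\|^2-a)_+\le2k\int_a^\infty2e^{-2ku}\,du=2e\exp\{-2kd^2\}.\qquad\square$$

Our first theorem shows that $2e$ cannot be lowered to 2.

**Theorem 2.1.** *For $0<d<1$, with the supremum taken over all $m,h,F$ and $m\le n<2m$,*

$$(2.4)\qquad\sup P\{\|H_n-H_F\|>d\}=\min\{1,\,2\log(1/d)\}.$$

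*The supremum is unchanged if $h$ must be symmetric and $n=m+1$. The least $C$ for which $P\{\|H_n-H_F\|>d\}\le C\exp\{-2kd^2\}$ holds whenever $k=1$ is $C=e^{2/e}$.*

*Proof.* For the upper bound we adapt the weighting used for arbitrarily dependent $p$-values by Hommel (1983) and Benjamini and Yekutieli (2001). Put $\psi(u)=(u+d)^{-1}1\{u\le1-d\}$. If $K_n(t)>t+d$ for some $t$, then $t<1-d$ and
$$\int\psi\,dK_n\ge K_n(t)/(t+d)>1.$$
Since $E\int\psi\,dK_n=\log(1/d)$, this event has probability at most $\log(1/d)$. Negative deviations are handled with $\psi(1-u)$.

For the lower bound take $b\in[e^{-1/2},1)$ with $b>d$, and let $\nu$ be the uniform law on $(1-b,b)$. Define a random probability measure $\mu$ as follows.

- With probability $\log(1/b)$, draw $\tau\in(0,1-b)$ with density proportional to $(\tau+b)^{-1}$, and put $\mu=(\tau+b)\delta_\tau+(1-\tau-b)\nu$.
- With the same probability, use the reflection of such a measure about $1/2$.
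- Otherwise put $\mu=\nu$.

The mean of $\mu$ has density 1 outside $(1-b,b)$ and is a multiple of $\nu$ inside. It is therefore uniform on $(0,1)$. In the first two cases the df of $\mu$ is at distance at least $b$ from $I$.

Write $\mu=\mu_Z$ with $Z$ uniform, and let $Q(z,\cdot)$ be the quantile function of $\mu_z$. Let $F$ be uniform, and use a Borel map to regard $X_i$ as a pair $(Y_i,V_i)$ of independent uniform r.v.'s. The kernel
$$h=Q\Big(\big(\max_{i\le m}Y_i\big)^m,\ (V_1+\dots+V_m)\bmod1\Big)$$
is symmetric, and $H_F$ is uniform.

Take $n=m+1$. The r.v.'s $W_i=\sum_{j\ne i}V_j\bmod1$ are i.i.d. uniform, because a nonsingular integer matrix preserves Haar measure on the torus. Put $Z'=(\max_{i\le n}Y_i)^m$. For all but one $i$, the subsample omitting $X_i$ gives the value $Q(Z',W_i)$. By Massart's inequality conditionally on $Z'$, the distance between $H_n$ and the df of $\mu_{Z'}$ tends to 0 in probability as $m\to\infty$. Also $Z'$ has density $(1+1/m)z^{1/m}$, so its law tends to the uniform law in total variation. Thus
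$$\liminf_{m\to\infty}P\{\|H_{m+1}-H_F\|>d\}\ge2\log(1/b).$$
Optimizing over $b$ gives (2.4).

Finally, $e^{2d^2}\log(1/d)$ decreases on $(0,1)$, since $4d^2\log(1/d)\le2/e<1$. So the product of (2.4) and $e^{2d^2}$ is largest at $d=e^{-1/2}$, where it equals $e^{2/e}$. $\square$

**Example 2.1.** For nonsymmetric kernels the constant 2 fails already when $n=m=4$. Take $b=0.6$ and $j(\tau)=\lceil24(\tau+b)\rceil$. Modify the construction by giving $\tau$ the subprobability density $24/j(\tau)$, placing $j(\tau)$ of 24 equally weighted points at $\tau$, and drawing the others from $\nu$. Treat the reflected case likewise, and in the third case draw all 24 points from $\nu$. The mean measure is again uniform.

Generate the 24 points from the order statistics of a uniform sample, and let $h$ select one of them according to the rank pattern of its arguments. Then $H_4$ is their empirical df, and
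$$P\{\|H_4-H_F\|>0.6\}\ge2\Big(\frac{0.6}{15}+\sum_{j=16}^{24}\frac1j\Big)>0.995,\qquad\text{whereas}\quad2e^{-2(0.6)^2}<0.974.\quad\square$$

We now prepare the proof of (1.2). For an integer $J\ge2$ put $t_j=j/J$ and
$$\omega_J(z)=\max_{1\le j\le J}\ \sup_{t_{j-1}\le t\le t_j}|z(t)-z(t_{j-1})|.$$

**Lemma 2.2.** *There are numbers $s_J\to0$ such that, for every chain and $x>0$,*

$$(2.5)\qquad P\{\omega_J(\Delta_n)>x\}\le8J\exp\{-kx^2/(4s_J)\}.$$

*If $xJ\le4$, this probability is also at most $8J\exp\{-kx^2J/16\}$.*

*Proof.* Each of the $J$ suprema in $\omega_J(\Gamma_k-I)$ has the law of the first. The first is at most $\sup_{t\le1/J}|M_t|$, where $M_t=(\Gamma_k(t)-t)/(1-t)$ is a martingale. Doob's $L_2$ inequality for $\exp\{\pm\theta kM_t/2\}$, together with (2.2), gives for $\theta>0$
$$Ee^{\theta k\omega_J(\Delta_n)}\le8Je^{k\Lambda_J(\theta)},\qquad\Lambda_J(\theta)=\min\{2\theta,\ (e^{2\theta}-1-2\theta)/J\}.$$
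Markov's inequality yields (2.5) with $s_J=\sup_{\theta>0}\Lambda_J(\theta)/\theta^2$, which tends to 0. For the second bound take $\theta=xJ/8\le1/2$ and use $\Lambda_J(\theta)\le4\theta^2/J$. $\square$

Put $g_t(x)=Ef_t(x,X_2,\dots,X_m)$ and $v(t)=m\operatorname{Var}g_t(X_1)$. Hoeffding's decomposition writes $\operatorname{Var}f_t\le1/4$ as a sum $w_1+\dots+w_m$ of nonnegative terms, with $w_1=v(t)$. The component of order $r$ of $K_n(t)$ has variance $w_r\binom mr/\binom nr\le w_rN^{-r}$. Hence we have the orthogonal decomposition

$$(2.6)\qquad\Delta_n(t)=N^{-1}\sum_{i=1}^n(g_t(X_i)-t)+R_n(t),\qquad ER_n(t)^2\le(\tfrac14-v(t))N^{-2}.$$

Let $G$ be the centered Gaussian process with covariance $m\operatorname{Cov}(g_s(X_1),g_t(X_1))$, and let $B$ be a Brownian bridge. Hoeffding's decomposition and Jensen's inequality give
$$\operatorname{Var}\sum a_jG(u_j)\le\operatorname{Var}\sum a_jf_{u_j}\le\operatorname{Var}\sum a_jB(u_j)$$
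for all finite linear combinations. Thus $E(G(t)-G(s))^2\le|t-s|$, and we take $G$ continuous. By the inequality of Anderson (1955),

(2.7) *$\|G\|$ and $\omega_J(G)$ are stochastically at most $\|B\|$ and $\omega_J(B)$, respectively.*

**Lemma 2.3.** *Let $(Y,Y')$ be the pair $(N^{1/2}\|\Delta_n\|,\|G\|)$ in either order. If $0<x\le4N^{1/2}/J$, then $P\{Y>\lambda+3x\}\le P\{Y'>\lambda\}+\mathcal E$ for all real $\lambda$, where*

$$(2.8)\qquad\mathcal E=16Je^{-x^2J/32}+J\sup_tP\{N^{1/2}|R_n(t)|>x\}+cJ^{5/2}\exp\{-xN^{1/2}/(cJ^3)\}$$

*and $c$ is absolute.*

*Proof.* The first term covers the restriction of both processes to $t_1,\dots,t_J$, with error $x$. For $\Delta_n$ use Lemma 2.2 and $k\ge N/2$. For $G$ use (2.7) and the limit of the same bound for $m=1$, $n\to\infty$. The second term covers the removal of $R_n$.

For the third term we use Theorem 1.1 of Zaitsev (1987). Consider a sum of independent centered vectors in $\mathbb R^J$ of norm at most $\tau$, and the centered Gaussian vector with the same covariance. The probability that either lies in a Borel set exceeds the probability that the other lies in its $x$-neighborhood by at most $cJ^{5/2}\exp\{-x/(cJ^{5/2}\tau)\}$. In our case $\tau=(J/N)^{1/2}$. $\square$

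For large deviations we need a gain in the exponent that is uniform in $m\ge2$. Its source is the principle, familiar from Friedgut, Kalai and Naor (2002), that a nearly two-valued sum of independent terms is dominated by one term.

**Lemma 2.4.** *There are absolute constants $C,\eta>0$ such that, for $m\ge2$ and $N\ge2$,*
$$P\{\|\Delta_n\|>d\}\le C\exp\{-(2+\eta)Nd^2\},\qquad d>0.$$

*Proof.* We first bound $v=v(t)$, assuming $v>0$. Let $S=v^{-1/2}\sum_{i\le m}(g_t(X_i)-t)$. Then $ES^2=1$ and $v^{1/2}=E(f_tS)\le E|S|/2$. The summands of $S$ have variances $b_i\le1/2$, so
$$|Ee^{i\pi S/2}|\ge\prod_j(1-\pi^2b_j/8)\ge(1-\pi^2/16)^2>1/7.$$
Let $S'\in\{-1,1\}$ be the sign of $S$. Since $e^{i\pi S'/2}=iS'$ and $ES=0$, the left side is at most $(1+\pi/2)E|S-S'|$. Hence $2-2E|S|=E(S-S')^2>1/441$, and $v\le0.2495$. By (2.6),
$$\operatorname{Var}K_{2m}(t)\le\tfrac12v+\tfrac14(\tfrac14-v)\le0.999/8.$$

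Next we claim that, for an absolute $\gamma\in(0,1)$,

$$(2.9)\qquad\log Ee^{\theta\Delta_{2m}(t)}\le(1-\gamma)\theta^2/16,\qquad\theta\in\mathbb R.$$

The left side is at most $(0.999/8)(e^{|\theta|}-1-|\theta|)$, which suffices for $|\theta|\le\theta_0$ with a small absolute $\theta_0$. It is also at most $2\psi_t(\theta/2)$, where $\psi_t$ is the cumulant-generating function of a centered Bernoulli$(t)$ variable. Now $\psi_t(s)<s^2/8$ for $s\ne0$, because $\psi_t''\le1/4$ with equality at no more than one point. Also $\psi_t(s)\le|s|$. By compactness, $8\psi_t(s)/s^2$ is bounded away from 1 for $0\le t\le1$ and $|s|\ge\theta_0/2$. This proves (2.9).

By (2.3) with $l=2m$, for $0<x\le1$,
$$P\{|\Delta_n(t)|>x\}\le2\exp\{-4[N/2]x^2/(1-\gamma)\}\le C'\exp\{-2Nx^2/(1-\gamma)\}.$$
Choose $\beta\in(0,1)$ with $(1-\beta)^2>1-\gamma$, and then $J$ with $\beta^2/(8s_J)\ge3$. Apply the last bound at $t_1,\dots,t_J$ with $x=(1-\beta)d$, and (2.5) with $x=\beta d$. $\square$

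**Theorem 2.2.** *There are absolute constants $N_0$ and $\varepsilon>0$ such that, for all $m\ge2$, $n\ge N_0m$, $h$ and $F$,*

$$(2.10)\qquad P\{\|H_n-H_F\|>d\}\le(2-\varepsilon)\exp\{-(2+\varepsilon)Nd^2\},\qquad d>0.$$

*Consequently (1.2) holds for all $m\ge1$.*

*Proof.* Put $\lambda=N^{1/2}d$. By Lemma 2.4 there is an absolute $\lambda_0$ such that the probability is at most $\exp\{-(2+\eta/2)\lambda^2\}$ for $\lambda\ge\lambda_0$.

The bridge crosses each of the levels $\pm\lambda$ with probability $e^{-2\lambda^2}$, and both with positive probability. Since $\|B\|$ has a continuous df,
$$\kappa=\max_{0\le\lambda\le\lambda_0}e^{2\lambda^2}P\{\|B\|>\lambda\}<2.$$
By (2.6), the middle term of (2.8) is at most $J/(4Nx^2)$. Choose $x$ small, then $J$ large, then $N_0$ large. Lemma 2.3 and (2.7) give
$$e^{2\lambda^2}P\{N^{1/2}\|\Delta_n\|>\lambda\}\le(\kappa+2)/2,\qquad\lambda\le\lambda_0,\quad N\ge N_0.$$
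None of these choices depends on $m$ or on the chain. So (2.10) holds for small $\varepsilon$. For $m=1$, (1.2) is Massart's inequality. $\square$

**Remark 2.1.** For $m=1$, Reeve (2024) proved the one-sided bound $e^{-2nd^2}$ for every $d>0$. That unrestricted statement does not extend to $H_n$, even for large $n$. Take $h=x_1-x_2$ and $F$ uniform. By symmetry, $\sup_y(H_n-H_F)(y)=\|H_n-H_F\|$. For $t=H_F(y)$, $0<y<1/2$,
$$2g_t(x)=\min(1,1-x+y)+\min(1,x+y).$$
These functions have distinct corners, so any three give a nondegenerate Gaussian vector. Hence $P\{\|G\|\le\lambda\}=O(\lambda^3)$, which is less than $1-e^{-2\lambda^2}$ for small $\lambda$. By Lemma 2.3, the one-sided bound $e^{-2Nd^2}$ fails at $d=\lambda N^{-1/2}$ for all large $n$.

## 3. The Worst-Case Tail for a Given Degree

Theorem 2.2 shows that, for large $N$, neither of Massart's constants is sharp when $m\ge2$. We now identify the constants that replace them for moderate deviations. Fix $m\ge2$ and put
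$$p=1-\frac1{2m},\qquad q=p^{m-1},\qquad\alpha=p^m,\qquad\sigma^2=\tfrac12p^{2m-1}.$$
Note that $1/2<\alpha<q<1$ and $q/\sigma=(2/p)^{1/2}$. Constants in the proof of the next theorem may depend on $m$.

**Theorem 3.1.** *Let $m\ge2$ be fixed. If $\lambda=\lambda_n\to\infty$ and $\lambda\le n^{1/60}$, then*

$$(3.1)\qquad\sup_{h,F}P\{N^{1/2}\|H_n-H_F\|>\lambda\}\sim(2/p)^{1/2}\exp\{-p^{1-2m}\lambda^2\}.$$

*The same relation holds for the single kernel $h=\max(x_1,\dots,x_m)$ with $F$ uniform.*

For $m=2$ the right side is $(8/3)^{1/2}\exp\{-64\lambda^2/27\}$. Putting $m=1$ in the formula gives Kolmogorov's $2e^{-2\lambda^2}$. As $m\to\infty$, the two constants tend to $2^{1/2}$ and $e$.

The proof is completed in Sect. 4. Here we treat the extremal kernel and the deterministic part of the upper bound. For a symmetric kernel $f$ with values in $[0,1]$, its *projection* is $g(x)=Ef(x,X_2,\dots)$. The following result is known.

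**Lemma 3.1** (Ahlswede and Katona; Lebedev). *If $f$ has degree $r$ and mean $a\ge1/2$, then $Eg(X_1)^2\le a^{2-1/r}$.*

The case $r=1$ is trivial. For $r\ge2$ the cited results concern $r$-uniform hypergraphs of edge density $a$ whose number of vertices tends to infinity. They show that the mean squared normalized degree is at most
$$\max\{a^{2-1/r},\ (1-a)^{2-1/r}+2a-1\}+o(1),$$
where the first term is the maximum for $a\ge1/2$. See Ahlswede and Katona (1978) for $r=2$. For general $r$ see Theorem 1.1 and the proof of Corollary 1.2 in the computer-assisted preprint of Lebedev (2026). The lemma follows by taking i.i.d. vertices, including each edge independently with probability $f$, and passing to the limit.

Applying the lemma to $f_t$ or $1-f_t$, we get

$$(3.2)\qquad v(t)\le V(\max(t,1-t)),\qquad V(t)=m(t^{2-1/m}-t^2).$$

The function $V$ has its unique maximum on $[0,1]$ at $\alpha$, with $V(\alpha)=\sigma^2$ and $V''(\alpha)=-2$. Thus

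$$(3.3)\qquad V(t)=\sigma^2-(1+o(1))(t-\alpha)^2,\qquad t\to\alpha.$$

Let $\varphi$ and $\Psi$ denote the standard normal density and upper tail.

**Example 3.1.** *The maximum kernel.* With $F$ uniform and $s=t^{1/m}$, we have $g_t(x)=s^{m-1}1\{x\le s\}$, so $G(t)=m^{1/2}s^{m-1}B(s)$. The variance is $V(t)$. Near $\alpha$, the standard deviation and the correlation are
$$\sigma\{1-(a_1+o(1))(t-\alpha)^2\}\qquad\text{and}\qquad1-(a_2+o(1))|t-t'|,$$
with $a_1=1/(2\sigma^2)$ and $a_2=q/(2\sigma^2)$.

For a continuous centered Gaussian process with these expansions at a unique interior point of maximal variance, and with $E(G(t)-G(t'))^2\le|t-t'|$, Theorem D.3 of Piterbarg (1996) gives
$$P\{\sup G>\sigma u\}\sim a_2(\pi/a_1)^{1/2}u\Psi(u)\sim\frac q{2\sigma}e^{-u^2/2}.$$
Covariances are nonnegative here, so $\operatorname{Var}(G(t)-G(t'))\le2\sigma^2$. By Borell's inequality, the probability of crossing both levels $\pm\sigma u$ is at most $e^{-(1+o(1))u^2}$. Therefore

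$$(3.4)\qquad P\{\|G\|>\lambda\}\sim(q/\sigma)e^{-\lambda^2/2\sigma^2},\qquad\lambda\to\infty.\qquad\square$$

A competing chain might exceed (3.4) in two ways. It might have larger increments near $\alpha$, or it might have nearly maximal variance near both $\alpha$ and $1-\alpha$. The next two lemmas exclude these possibilities. Lebedev shows that exact maximizers are close to cliques or their complements. We need an estimate for near-maximizers that is linear in the deficit.

**Lemma 3.2.** (i) *For each $\varepsilon>0$ there are $\delta_0,C>0$ with the following property. If $f$ has degree $m$, mean $a\ge1/2$ and $m\operatorname{Var}g\ge\sigma^2-\delta$, where $0\le\delta\le\delta_0$, then $P\{g(X_1)>q+\varepsilon\}\le C\delta$.*

(ii) *There is $\delta_1>0$ such that no chain has $v(t'),v(t)\ge\sigma^2-\delta_1$ with $t'\le1/2\le t$.*

*Proof.* (i) Keep $f$ fixed and regard $\zeta=\operatorname{Var}g$ as a functional $\zeta(F)$ of the underlying law. Put $r=m-1$, and let $g^{(x)}$ be the projection of the kernel $f(x,\cdot)$, which has degree $r$ and mean $g(x)$. The derivative of $\zeta$ in the direction $\delta_x-F$ is
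$$\ell(x)=(g(x)-a)^2+2r\operatorname{Cov}(g^{(x)}(X_1),g(X_1))-(2r+1)\zeta.$$
Suppose $y=g(x)\ge q$. Then $y>1/2$, so Lemma 3.1 in degree $r$ and the Cauchy–Schwarz inequality give
$$\ell(x)\le(y-a)^2+2r\zeta^{1/2}y(y^{-1/r}-1)^{1/2}-(2r+1)\zeta.$$
As $\delta\to0$, Lemma 3.1 forces $a\to\alpha$ and $\zeta\to\sigma^2/m=\alpha^2/(2r+1)$. Write $y=qz^r$, $1\le z\le1/p$. The bound on $\ell(x)$ then converges, uniformly in $z$, to

$$(3.5)\qquad\frac{qy}{r+1}\left[r\Big(\frac{2r+2}z-2r-1\Big)^{1/2}-\big(2r+1-(r+1)z^r\big)\right].$$

We show that (3.5) is negative for $z>1$. First, $2r+1-(r+1)z^r=(r+1)(2\alpha-y)/q>0$. Second, the function
$$A(z)=\big(2r+1-(r+1)z^r\big)^2-r^2\Big(\frac{2r+2}z-2r-1\Big)$$
satisfies $A(1)=0$ and, by the arithmetic-geometric mean inequality,
$$A'(z)=\frac{2r(r+1)}{z^2}\big[r+(r+1)z^{2r+1}-(2r+1)z^{r+1}\big]>0,\qquad z>1.$$
Consequently, for small $\delta_0$ there is $c>0$ such that $\ell\le-c$ on $D=\{g>q+\varepsilon\}$.

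Let $\pi_D=P\{X_1\in D\}$. For $0\le s\le1$ let $F_s$ have density $1-s(1_D-\pi_D)$ with respect to $F$. The functional $\zeta$ is a difference of two integrals of bounded kernels against $F^{2m-1}$ and $F^{2m}$, and $F_s-F$ has total variation at most $2s\pi_D$. Hence
$$\sigma^2/m\ge\zeta(F_s)\ge\zeta(F)-s\int_D\ell\,dF-C's^2\pi_D^2\ge(\sigma^2-\delta)/m+cs\pi_D-C's^2\pi_D^2.$$
The choice $s=\min\{1,c/(2C')\}$ gives $\pi_D\le C\delta$.

(ii) Suppose there is a sequence of chains with $v(t'),v(t)\to\sigma^2$. Then $t\to\alpha$ and
$$Eg_t(q-g_t)=qt-t^2-v(t)/m\to0.$$
By (i), $(g_t-q)_+\to0$ in probability. By (i) applied to $1-f_{t'}$, we have $g_t\ge g_{t'}\ge(1-q)/2$ with probability tending to 1. Together these facts force $g_t\to q$ in probability. This contradicts $Eg_t\to\alpha<q$. $\square$

The counting in the next proof also appears in Sect. 2 of Lebedev (2026).

**Lemma 3.3.** *Let $f$ have degree $m$ and mean $b>0$, and suppose that $g\le\kappa\le1$ outside a set $D$. Then*
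$$mEg^2\le\kappa b+(m+m^2)b^{4/3}+mE(g1_D).$$

*Proof.* Let $M=\{g>b^{1/3}\}$, which has probability at most $b^{2/3}$. We have $g^2\le b^{1/3}g+\kappa g1_M+g1_D$. If $Z$ counts the $i\le m$ with $X_i\in M$, then $Z\le1+\binom Z2$. Hence
$$mE(g1_M)=E(fZ)\le b+m^2b^{4/3}.\qquad\square$$

## 4. Proof and Extensions

We need one estimate for Gaussian processes, obtained by the method of Pickands (1969).

**Lemma 4.1.** *For each $\varepsilon>0$ there are $A,u_0$ with the following property. Let $G$ be continuous, centered and Gaussian. Suppose that on a set $S$*
$$0<v_-\le\operatorname{Var}G(t)\le v_+,\qquad E(G(t)-G(s))^2\le|\rho(t)-\rho(s)|,$$
*where $\rho(S)$ lies in an interval of length $L$. If $u=\lambda v_+^{-1/2}\ge u_0$, then*
$$P\{\sup_SG>\lambda\}\le(1+\varepsilon)\Big(A+\frac{Lu^2}{2v_-}\Big)\Psi(u).$$

*Proof.* Let $\xi$ be centered, stationary and Gaussian, with covariance $(1-|x|)_+$. Pickands' lemma (Piterbarg (1996), Sect. D) states that
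$$P\{\sup_{[0,A/u^2]}\xi>u\}/\Psi(u)\to\mathcal H(A),\qquad u\to\infty,$$
and that $\mathcal H(A)/A\to1$ as $A\to\infty$. Choose $A$ and $u_0\ge A^{1/2}$ so that the ratio is at most $(1+\varepsilon)A$ for $u\ge u_0$.

On $S$, the correlation of $G(s)$ and $G(t)$ is at least $1-|\rho(t)-\rho(s)|/(2v_-)$. Divide $S$ into at most $1+Lu^2/(2v_-A)$ parts, on each of which $\rho/(2v_-)$ varies by at most $A/u^2$. On each part, compare the standardized process with $\xi(\rho(t)/(2v_-))$ by Slepian's inequality. Adding the bounds gives the result. $\square$

*Proof of Theorem 3.1.* We first show that, uniformly over all chains of degree $m$,

$$(4.1)\qquad P\{\|G\|>\lambda\}\le(1+o(1))(q/\sigma)e^{-u^2/2},\qquad u=\lambda/\sigma\to\infty.$$

Put $\delta=\lambda^{-3/2}$ and $T=\{t:v(t)\ge\sigma^2-\delta\}$, a compact set.

The complement of $T$ contributes $o(e^{-u^2/2})$. On $\{v<\sigma^2/2\}$ this follows from Borell's inequality and $E\|G\|\le E\|B\|$. On $\{\sigma^2/2\le v<\sigma^2-\delta\}$, Lemma 4.1 with $\rho(t)=t$ gives the bound $O(\lambda\exp\{-u^2/2-c\lambda^{1/2}\})$.

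Suppose $T$ is nonempty. By Lemma 3.2(ii), for large $\lambda$ it lies on one side of $1/2$. Replacing $f_t$ by $1-f_{1-t}$ if necessary, we assume $T\subset[1/2,1]$; right-continuity plays no role in this part. By (3.2) and (3.3), $T$ lies within $O(\lambda^{-3/4})$ of $\alpha$.

Fix $0<\varepsilon<1-q$. Let $t^*=\max T$ and $D=\{g_{t^*}>q+\varepsilon\}$. By Lemma 3.2(i), $D$ has probability $O(\delta)$. For $s<t$ in $T$, we have $g_t-g_s\le g_{t^*}\le q+\varepsilon$ outside $D$. So Lemma 3.3, applied to $f_t-f_s$, gives for large $\lambda$
$$E(G(t)-G(s))^2\le\rho(t)-\rho(s),\qquad\rho(t)=(q+2\varepsilon)t+mE(g_t1_D).$$

Let $w=\lambda^{-5/4}$ and $I_j=[\alpha+jw,\alpha+(j+1)w]$, and let $x_j$ be the distance from $\alpha$ to $I_j$. Apply Lemma 4.1 to each nonempty $T\cap I_j$, with
$$v_-=\sigma^2-\delta,\qquad v_+=\max_{I_j}V,\qquad L=(q+2\varepsilon)w+O(\delta)=(q+2\varepsilon+o(1))w.$$
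By (3.3), the corresponding levels $u_j$ satisfy, uniformly in these $j$,
$$u_j\sim u,\qquad u_j^2\ge u^2+(1-o(1))u^2x_j^2/\sigma^2.$$
The term $A$ is negligible because $wu^2\to\infty$. Using $u_j^2\Psi(u_j)\le u_j\varphi(u_j)$, we obtain
$$P\{\sup_TG>\lambda\}\le(1+\varepsilon)\frac{q+2\varepsilon+o(1)}{2\sigma^2}\,u\varphi(u)\sum_jw\exp\Big\{-(1-o(1))\frac{u^2x_j^2}{2\sigma^2}\Big\}.$$
Since $wu\to0$, the sum is at most $(1+o(1))(2\pi)^{1/2}\sigma/u$. The right side is thus at most
$$(1+\varepsilon)\frac{q+2\varepsilon+o(1)}{2\sigma}e^{-u^2/2}.$$
Adding the same bound for $-G$ and letting $\varepsilon\to0$ proves (4.1).

It remains to pass to finite $n$. In Lemma 2.3 take $x=\lambda^{-2}$ and $J=\lceil\lambda^7\rceil$. Since $n^{1/2}\ge\lambda^{30}$, the condition on $x$ holds for large $n$, and the first and third terms of (2.8) are $O(e^{-c\lambda^3})$.

For the middle term, note that $R_n(t)$ is a centered U-statistic whose kernel is bounded by $m+1$. By (2.6), $\operatorname{Var}R_{Jm}(t)\le1/(4J^2)$. Hence (2.3) with $l=Jm$ and Bernstein's bound give
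$$P\{N^{1/2}|R_n(t)|>x\}\le2\exp\{-c\min(x^2J,\ xN^{1/2}/J)\}\le2e^{-c'\lambda^3}.$$
Thus $\mathcal E=o(e^{-u^2/2})$, uniformly over chains. Replacing $\lambda$ by $\lambda\pm3x$ changes $e^{-u^2/2}$ by a factor $1+o(1)$.

Now (2.1) and (4.1) give the upper bound in (3.1). For the maximum kernel, equality holds in (2.1), and (3.4) gives the matching lower bound. $\square$

We turn to the multi-sample case. Take independent samples of sizes $\underline n=(n_1,\dots,n_c)$ and a kernel with $m_j$ arguments from the $j$th sample. Let $H_{\underline n}$ be the empirical df of its values over all admissible choices of distinct indices, and put $N=\min_jn_j/m_j$.

**Theorem 2.2\*.** *If all $m_j\ge2$ and $N\ge N_0$, then (2.10) holds for $H_{\underline n}$. The constants do not depend on the number of samples.*

*Proof.* Symmetrize within each sample. Blocks containing $m_j$, or $2m_j$, observations from the $j$th sample give (2.2) and the case of (2.3) used in Lemma 2.4. A Hoeffding component of total order $r$ again has its variance multiplied by at most $N^{-r}$.

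The linear part of $N^{1/2}\Delta_{\underline n}$ has independent summands bounded by $N^{-1/2}$. Its covariance is
$$\sum_j(Nm_j/n_j)\,m_j\operatorname{Cov}(g_s^{j},g_t^{j}),$$
where $g_t^j$ is the projection on one observation of sample $j$. Since $Nm_j/n_j\le1$, (2.7) and Lemma 2.3 remain valid.

In Lemma 2.4 take $v=\sum_jm_j\operatorname{Var}g_t^j$. Each summand of $S$ has variance at most $1/2$, because every $m_j\ge2$. The rest of the proof is unchanged. $\square$

**Remark 4.1.** (i) We have not computed $N_0$, and the proof would give a very large value. For $2\le n/m<N_0$ our explicit bound is only that of Lemma 2.1. Thus the best constant in front of $\exp\{-2kd^2\}$, taken over all $n\ge m$, lies between $e^{2/e}$ and $2e$. We do not know whether it equals $e^{2/e}$.

(ii) The power $1/60$ in Theorem 3.1 has not been optimized. The theorem makes no assertion about larger deviations, and in particular it does not identify the best exponent valid for all $d$.
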